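\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\hs}{\widehat s}
\newcommand{\hc}{\widehat c}
\newcommand{\hq}{\widehat q}

\title{Five Additions per Term Are Necessary and Sufficient for\\
Doubled-Precision Summation by Addition-Only Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shape of a floating-point reduction tree changes the coefficient of its first-order rounding error, but removing that error takes extra operations. The standard branch-free method applies \textsc{TwoSum} at every node. It spends $7k-8$ additions on $k$ inputs to return a sum and a correction whose total is accurate to second order in the unit roundoff $u$. We show that $5k-4$ additions suffice in binary round-to-nearest arithmetic, for all inputs and barring overflow. The new method sweeps backward through the partial sums and splits the computed total exactly into one share per input.

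This count is optimal for every $k\geq2$ among straight-line programs of additions and subtractions that use no constants and do not depend on the precision. Every shorter program of this kind has mean-square error $\Omega(u^2)$ on nondegenerate Gaussian inputs as $u\to0$. If only one output is required, the exact worst-case optimum in the same model is $5k-7$ for $k\geq3$.

The construction extends to any prescribed reduction tree, at a total cost of at most $6k-6$ additions. With a fused multiply--add, and barring overflow and underflow, it lowers the cost of doubled-precision inner products and matrix multiplication from ten operations per term to six.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sum of $k$ floating-point numbers takes $k-1$ additions, and each of them may commit an error. Let the inputs be $p=(p_1,\ldots,p_k)^\top$, with exact sum $s$ and computed sum $\hs$. For unit roundoff $u$ with $(k-1)u<1$, the classical bound \cite{Higham} is
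\[
|\hs-s|\leq\gamma_{k-1}\|p\|_1,
\qquad \gamma_n:=\frac{nu}{1-nu}.
\]
Sao, Miniskar, Valero-Lara, Teranishi, and Seal \cite{Sao} describe the typical size of this error on a reduction tree $T$. Their model gives a leading mean-square error (MSE) of $\nu u^2\langle K_T,M\rangle$, where $K_T$ counts common ancestors, $M=\E[pp^\top]$, and $\nu$ is a calibrated coefficient. They minimize this term over several tree families and name compensated trees as a direction for further work. We ask what it costs to remove the term altogether.

The established method replaces each addition by the six-operation \textsc{TwoSum} transformation \cite{Knuth,Moller} and adds up the recovered errors to form a correction $\hc$. On a sequential tree this is the algorithm \textsc{Sum2} of Ogita, Rump, and Oishi \cite{ORO}. It produces the pair $(\hs,\hc)$ in $7k-8$ operations, and $\hs+\hc$ has error $O(k^2u^2)\|p\|_1$, as if the working precision had been doubled. \textsc{TwoSum} itself cannot be shortened \cite{KLLM}, which suggests that seven operations per term might be the true price. We show that the price is five, because the individual rounding errors need not be recovered.

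Throughout, $\F=\{m2^e:m,e\in\Z,\ |m|\leq2^t\}$ is the set of binary floating-point numbers of precision $t\geq2$, and $u=2^{-t}$. The map $\fl$ rounds to a nearest element of $\F$ under any tie rule. The exponent range is unbounded. Since subnormal sums are exact, our summation algorithms behave identically in IEEE formats unless an operation overflows.

\begin{definition}[Addition programs]
\label{def:program}
An \emph{addition program} is a finite sequence of \emph{gates}, each computing $\fl(\pm a\pm b)$ from inputs or earlier gates. It has no branches and no constants, and it is the same in every precision. Inputs and gates are its \emph{nodes}. A \emph{compensated sum} is an addition program with two designated nodes $\hs$ and $\hc$ that would equal $s$ and $0$ in exact arithmetic.
\end{definition}

A program may reuse values freely, so it need not resemble a tree. The expression $\hs+\hc$ always denotes the exact sum of the two outputs.

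\begin{theorem}[Exact cost of doubled precision]
\label{thm:main}
Let $k\geq2$.
\begin{enumerate}
\item[(a)] There is a compensated sum with $5k-4$ gates such that, whenever $(k+1)u<1$,
\[
|\hs+\hc-s|\leq\gamma_k\gamma_{k+1}\|p\|_1\qquad\text{for all }p\in\F^k.
\]
\item[(b)] Let $p$ be the entrywise rounding of a random vector whose density has a positive lower bound on each bounded set, such as a nondegenerate Gaussian vector. Every compensated sum with fewer than $5k-4$ gates satisfies
\[
\liminf_{u\to0}\,u^{-2}\,\E\bigl[(\hs+\hc-s)^2\bigr]>0.
\]
\item[(c)] Let $k\geq3$, and consider addition programs with one output $\widetilde s$ such that
\begin{equation}
\label{eq:weak}
|\widetilde s-s|\leq\tfrac12|s|+o(u)\|p\|_1
\end{equation}
as $u\to0$, uniformly in $p\in\F^k$. The minimum number of gates is $5k-7$. It is attained with error at most $2u|s|+O(k^2u^2)\|p\|_1$.
\end{enumerate}
\end{theorem}

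For Gaussian inputs and fixed $k$, the attainable MSE therefore falls from $\Omega(u^2)$ to $O(u^4)$ exactly at gate number $5k-4$. The proof has three parts.

\emph{Part 1 (exact splitting).} A backward sweep writes the computed sum as $\hs=y_1+\cdots+y_k$, with no error and with every $y_j$ close to $p_j$. The correction is the sum of the small differences $p_j-y_j$.

\emph{Part 2 (absorption tests).} On suitable inputs, every gate of an arbitrary program either transmits a small perturbation exactly or absorbs it completely. These inputs have probability bounded away from zero. They turn accuracy into an algebraic condition on the program.

\emph{Part 3 (gate elimination).} The algebraic condition forces three gates per input that combine independent linear forms, and two more that extract and collect residuals.

\subsection{Summation Workflow}

Table~\ref{tab:algorithm} gives the algorithm of Theorem~\ref{thm:main}(a). Its first output is the ordinary sequential sum. For $k=2$ it is exactly \textsc{TwoSum}.

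\begin{table}[ht]
\centering
\caption{Summation with a backward sweep.}
\label{tab:algorithm}
\smallskip
\begin{tabular}{@{}cllc@{}}
\toprule
Step & Computation & Range & Gates\\
\midrule
1 & $\hq_1=p_1$; \ $\hq_j=\fl(\hq_{j-1}+p_j)$; \ $\hs=\hq_k$ & $j=2,\ldots,k$ & $k-1$\\
2 & $r_k=\hs$; \ $y_j=\fl(r_j-\hq_{j-1})$, \ $r_{j-1}=\fl(r_j-y_j)$; \ $y_1=r_1$ & $j=k,\ldots,2$ & $2k-2$\\
3 & $d_j=\fl(p_j-y_j)$ & $j=1,\ldots,k$ & $k$\\
4 & $\hc=$ floating-point sum of $d_1,\ldots,d_k$ in any order & & $k-1$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:sweep} analyzes this algorithm, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:trees} treats general reduction trees, Section~\ref{sec:gemm} treats matrix multiplication, and Section~\ref{sec:related} compares the results with earlier work.

\section{The Backward Sweep}
\label{sec:sweep}

We use two standard facts: $|\fl(x)-x|\leq u\min(|x|,|\fl(x)|)$, and a nonzero $a\in\F$ is at distance at least $u|a|$ from every other element of $\F$.

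\subsection{An Exact Backward Step}

In Step~2 the value $r_j$ may differ from $\hq_j$, so the usual analysis of \textsc{TwoSum} does not apply beyond the first iteration. The following relation between the two values survives every iteration.

\begin{definition}[Coarsening]
A real number $r$ is a \emph{coarsening} of $a$ if there is a power of two $G$ with $r\in G\Z$ and $|r-a|<G$.
\end{definition}

Thus $r$ is obtained by rounding $a$ up or down to some dyadic grid. Every element of $\F$ is a coarsening of itself.

\begin{lemma}[Representability]
\label{lem:float}
Every coarsening of an element of $\F$ belongs to $\F$.
\end{lemma}

\begin{proof}
Let $r=mG$ with $m\in\Z$, and let $a\in\F$ satisfy $|r-a|<G$. If $|m|\leq2^t$, then $r\in\F$. Otherwise $|a|>2^tG$, which forces $a\in G\Z$ and hence $r=a$.
\end{proof}

\begin{lemma}[Backward step]
\label{lem:step}
Let $a,b\in\F$, let $r$ be a coarsening of $\fl(a+b)$, and put $y=\fl(r-a)$. Then $r-y$ is a coarsening of $a$. In particular, $r-y\in\F$.
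\end{lemma}

\begin{proof}
If $r-a\in\F$, then $r-y=a$ and we are done. Assume $r-a\notin\F$, so that $r\neq0$. Enlarging the grid in the definition of a coarsening, we may write $r=mG$ with $m$ odd and $|r-\fl(a+b)|<G$. By Lemma~\ref{lem:float}, $r\in\F$, so $|m|\leq2^t-1$. Both $r-G$ and $r+G$ therefore belong to $\F$. Since $\fl(a+b)$ lies strictly between them, so does $a+b$. Thus
\[
|(r-a)-b|<G.
\]
If $a$ were in $G\Z$, then $r-a$ would be a coarsening of $b$, and Lemma~\ref{lem:float} would put it in $\F$. Hence $a\notin G\Z$. It follows that $|a|<2^{t-1}G$ and $|r-a|<2^{t+1}G$.

Let $Y$ be the gap between the two elements of $\F$ adjacent to $r-a$. It is a power of two, and the last inequality gives $Y\leq2G$. Moreover, $y\in Y\Z$ and
\[
|(r-y)-a|\leq Y/2.
\]
If $Y\leq G$, then $r-y\in Y\Z$, and $r-y$ is a coarsening of $a$ on the grid $Y\Z$. If $Y=2G$, then $r-y\in G\Z$ and $|(r-y)-a|\leq G$. Equality is impossible because $a\notin G\Z$, so $r-y$ is a coarsening of $a$ on the grid $G\Z$.
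\end{proof}

\subsection{Exact Splitting and Error Bounds}

Iterating the backward step distributes the computed total among the inputs. Let $\xi_j=\hq_j-\hq_{j-1}-p_j$ be the local errors of Step~1.

\begin{theorem}[Exact splitting]
\label{thm:split}
For every $p\in\F^k$, the algorithm of Table~\ref{tab:algorithm} satisfies $\hs=\sum_{j=1}^ky_j$ exactly. The total residual $D=\sum_j|p_j-y_j|$ obeys
\begin{equation}
\label{eq:D}
(1-2u)D\leq\sum_{j=2}^k|\xi_j|+2u\|p\|_1.
\end{equation}
If $(k+1)u<1$, then $D\leq\gamma_{k+1}\|p\|_1$.
\end{theorem}

\begin{proof}
The value $r_k=\hq_k$ is a coarsening of $\hq_k$. Suppose $r_j$ is a coarsening of $\hq_j$. Lemma~\ref{lem:step}, with $a=\hq_{j-1}$ and $b=p_j$, shows that $r_{j-1}=r_j-y_j$ exactly and that $r_{j-1}$ is a coarsening of $\hq_{j-1}$. The identity $\hs=\sum_jy_j$ follows by telescoping.

For $2\leq j\leq k$, let $\eta_j=y_j-(r_j-\hq_{j-1})$, and set $\xi_1=\eta_1=\eta_{k+1}=0$. Then $r_j=\hq_j-\eta_{j+1}$ for $1\leq j\leq k$, so
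\[
y_j-p_j=\xi_j+\eta_j-\eta_{j+1}.
\]
Summing absolute values and using $|\eta_j|\leq u|y_j|\leq u|p_j|+u|p_j-y_j|$ gives~\eqref{eq:D}.

Finally, $|\xi_j|\leq u(1+u)^{j-2}\|p\|_1$, so $\sum_j|\xi_j|\leq\gamma_{k-1}\|p\|_1$. The last claim follows from
\[
\frac{\gamma_{k-1}+2u}{1-2u}=(1+\gamma_{k-1})(1+\gamma_2)-1\leq\gamma_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The gate counts in Table~\ref{tab:algorithm} total $5k-4$. In exact arithmetic $y_j=p_j$ and $\hc=0$, so the program is a compensated sum. Theorem~\ref{thm:split} gives $s-\hs=\sum_j(p_j-y_j)$. Each term of this sum passes through at most $k$ roundings in Steps~3 and~4. Hence $|\hc-(s-\hs)|\leq\gamma_kD\leq\gamma_k\gamma_{k+1}\|p\|_1$.
\end{proof}

For example, take $t=3$, ties to even, and $p=(7,\,2.5,\,28,\,-20)$. Then
\[
\hq=(7,10,40,20),\qquad r=(7,8,40,20),\qquad y=(7,1,32,-20).
\]
The residuals are $(0,\,1.5,\,-4,\,0)$, and $\hs+\hc=20-2.5=s$. They differ from the negated local errors $(0,\,-0.5,\,-2,\,0)$, although the totals agree.

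When a single number is wanted, the pair can be combined in two ways.

\begin{corollary}[One output]
\label{cor:single}
Suppose $(k+1)u\leq1/2$. The value $\fl(\hs+\hc)$ takes $5k-3$ gates and has error at most $u|s|+(1+u)\gamma_k\gamma_{k+1}\|p\|_1$. For $k\geq3$, a program with $5k-7$ gates has error at most $2u|s|+O(k^2u^2)\|p\|_1$.
\end{corollary}

\begin{proof}
The first claim adds one rounding to Theorem~\ref{thm:main}(a). For the second, compute $(\hs,\hc)$ for the first $k-1$ inputs in $5k-9$ gates and return $\widetilde s=\fl(\fl(\hs+p_k)+\hc)$. Put $\Delta=\hs+\hc+p_k-s$. For some $|\delta_1|,|\delta_2|\leq u$,
\[
\widetilde s=(s+\Delta)(1+\delta_1)(1+\delta_2)-\hc\,\delta_1(1+\delta_2).
\]
Now use $|\Delta|=O(k^2u^2)\|p\|_1$ and $|\hc|=O(ku)\|p\|_1$.
\end{proof}

\section{Optimality}
\label{sec:lower}

Fix an addition program with $N$ gates. Let $x_1,\ldots,x_k$ be the coordinate forms on $\Q^k$, let $\sigma=x_1+\cdots+x_k$, and let $\mathbf e_i$ be the $i$th unit vector. Each node $v$ has a \emph{form} $\ell_v$, the integer linear form that it would compute in exact arithmetic.

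\subsection{Absorption Tests}

Given $X\in\Q^k$, call a node \emph{small} if $\ell_v(X)=0$ and \emph{large} otherwise. A small gate has either two small operands or two large operands. For an index $i$ with $X_i=0$, define integers $m_v=m_v(X,i)$ as follows. Input $i$ has $m_v=1$, and all other inputs have $m_v=0$. A large gate has $m_v=0$. A small gate $\fl(\pm a\pm b)$ has $m_v=\pm m_a\pm m_b$, with the same signs.

These integers are unchanged if $X$ is multiplied by a nonzero scalar, so we may take $X$ integral. They describe exactly how the program transmits a perturbation of input $i$.

\begin{lemma}[Absorption test]
\label{lem:test}
Let $X\in\Z^k$ and $X_i=0$. Put $A=2^N$, $\theta=1/(8A)$, and $\delta=\theta/(4A)$. Let $B\geq A\|X\|_\infty+1$ be a power of two, and assume $Bu\leq\delta$. If $z\in(Bu\Z)^k$ and $\|z-X\|_\infty\leq2\delta$, then $p=z+\theta u\mathbf e_i$ belongs to $\F^k$, and on this input every node $v$ has the computed value
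\begin{equation}
\label{eq:test}
\ell_v(z)+\theta u\,m_v.
\end{equation}
\end{lemma}

\begin{proof}
At the $j$th gate, both the coefficient $1$-norm of the form and $|m_a|+|m_b|$ are at most $2^j\leq A$. Consequently $|\ell_v(z)-\ell_v(X)|\leq\theta/2$ at every node. Let $n$ be any integer with $|n|\leq A$.

If $v$ is small, then $\ell_v(z)+\theta un$ is a multiple of $\theta u$ of magnitude at most $\theta/2+A\theta u\leq\theta$. It therefore belongs to $\F$.

If $v$ is large, then $\ell_v(z)$ is a multiple of $Bu$ with magnitude in $[1/2,B]$. It belongs to $\F$ and is at distance at least $u/2$ from its neighbors. Since $|\theta un|\leq u/8$, the number $\ell_v(z)+\theta un$ rounds to $\ell_v(z)$.

Applied to the inputs, these observations give $p\in\F^k$. Applied to the gates in order, with $n=\pm m_a\pm m_b$, they give~\eqref{eq:test}.
\end{proof}

An accurate program must deliver the perturbation to its output even when the large inputs cancel. Let $H=\{X\in\Q^k:\sigma(X)=0\}$.

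\begin{definition}[Lossless program]
A program with one output node $o$ is \emph{lossless} if $\ell_o=\sigma$ and $m_o(X,i)=1$ for all $X\in H$ and all $i$ with $X_i=0$.
\end{definition}

\begin{theorem}[Size of lossless programs]
\label{thm:lossless}
A lossless program on $k\geq3$ inputs has at least $5k-7$ gates.
\end{theorem}

We prove this by counting two disjoint classes of gates. In the next two subsections, the program is lossless and $k\geq3$.

\subsection{Null Gates and Copies}

Call a node \emph{null} if its form vanishes on $H$. The output is null, and no input is null. The two operands of a null gate are either both null or both nonnull.

\begin{proposition}[Null gates]
\label{prop:null}
There are at least $2k-1$ null gates.
\end{proposition}

\begin{proof}
Fix $i$. Choose $X$ in $H\cap\ker x_i$ outside the kernels of all node forms that are nonzero on that space. A node is then small exactly when its form, restricted to $H$, is a multiple of $x_i$, possibly zero.

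Start at the output, where $m_o=1$. While the current gate has null operands, move to an operand with $m_v\neq0$. The walk ends at a null gate $g_i$ with nonnull operands and $m_{g_i}\neq0$. These operands cannot be large, so on $H$ they are nonzero multiples of $x_i$. Because $k\geq3$, the coordinate forms are pairwise nonproportional on $H$. Thus $g_1,\ldots,g_k$ are distinct.

Suppose the $k$ walks visit $n$ other gates in total. Every visited gate except the output is an operand of one of those $n$ gates. Hence $k+n-1\leq2n$, which gives $n\geq k-1$.
\end{proof}

The second class is defined on subspaces. Let $W$ be a subspace of $H$. A gate is \emph{proper on $W$} if the forms of its two operands are linearly independent on $W$. It is a \emph{copy of $x_i$ on $W$} if it is proper on $W$ and its own form is a multiple of $x_i$ there. The index $i$ is \emph{isolated on $W$} if $x_i$ is nonzero on $W$ and no other coordinate form is a nonzero multiple of it on $W$.

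\begin{lemma}[Existence of copies]
\label{lem:copy}
If $i$ is isolated on a subspace $W\subseteq H$, then some gate is a copy of $x_i$ on $W$.
\end{lemma}

\begin{proof}
As above, choose $X\in W\cap\ker x_i$ so that the small nodes are exactly those whose forms are multiples of $x_i$ on $W$. Choose also $Z\in W$ with $Z_i=1$. Suppose there is no copy. We show by induction that $m_v=\ell_v(Z)$ at every small node.

This holds for input $i$. Every other small input has zero form on $W$, by isolation, so both sides vanish. At a small gate with small operands, the identity follows by linearity.

A small gate with large operands has $m_v=0$. It is not proper on $W$, since it would otherwise be a copy. Its form on $W$ is therefore a multiple of the form of a large operand. Evaluating at $X$ shows that the multiplier is zero. Thus $\ell_v(Z)=0$ as well.

At the output we obtain $1=m_o=\sigma(Z)=0$, a contradiction.
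\end{proof}

\subsection{Gate Elimination}

To count proper gates, we keep only their linear structure. A \emph{derivation} from a nonempty set of linear forms, called generators, is a sequence of steps $\ell=\alpha+\beta$. Each operand $\alpha,\beta$ must be a scalar multiple, possibly zero, of a generator or of an earlier result. Proper steps and copies are defined as for gates.

The gates of a program form a derivation from the coordinate forms. A derivation remains one when it is restricted to a subspace. It also remains one when an improper step is deleted, because the result of such a step is a multiple of one of its operands. A step that is improper on a space is improper on every subspace.

\begin{lemma}[First-step alternative]
\label{lem:first}
Consider a derivation whose steps are all proper, whose generators $x_j$, $j\in U$, are nonzero and pairwise nonproportional, and which contains a copy of each generator. After relabeling, its first result is $w=ax_1+bx_2$ with $ab\neq0$. One of the following holds.
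\begin{enumerate}
\item[(i)] For some $j\in\{1,2\}$, at least three steps become improper on $\ker x_j$.
\item[(ii)] No later step has an operand proportional to $x_1$ or $x_2$, and $x_1$ lies in the span of $w$ and the generators $x_j$ with $j\in U\setminus\{1,2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose a later step has an operand proportional to $x_j$, where $j\in\{1,2\}$. Consider that step, the first step, and a copy of $x_j$. They are distinct, because the result of a proper step is proportional to neither operand. In all three, the span of the operands contains $x_j$. All three therefore become improper on $\ker x_j$.

If there is no such later step, induction shows that every result lies in the span described in~(ii). One of the results is a nonzero multiple of $x_1$.
\end{proof}

For independent generators, the second alternative cannot occur. Write $\Q^U$ for the space of vectors supported on $U$.

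\begin{lemma}[Independent generators]
\label{lem:free}
Let $U\neq\emptyset$, and consider a derivation from the coordinate forms on $\Q^U$. Suppose it contains a copy of $x_i$ on $\Q^V$ whenever $i\in V\subseteq U$ and $|V|\geq2$. Then it has at least $3(|U|-1)$ steps.
\end{lemma}

\begin{proof}
We use induction on $|U|$, the case $|U|=1$ being trivial. Delete the improper steps and apply Lemma~\ref{lem:first}. Alternative~(ii) contradicts the independence of the generators, since $b\neq0$. Hence three steps become improper on $\Q^{U\setminus\{j\}}$ for some $j$. Restrict to that space and delete them. The hypothesis persists, so at least $3(|U|-2)$ steps remain.
\end{proof}

On $H$ the coordinate forms satisfy one relation, and the second alternative needs a separate argument.

\begin{proposition}[Proper gates]
\label{prop:proper}
At least $3(k-2)$ gates are proper on $H$.
\end{proposition}

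\begin{proof}
For $U\subseteq\{1,\ldots,k\}$, put $H_U=H\cap\Q^U$, and let $n(U)$ count the gates that are proper on $H_U$. We prove $n(U)\geq3(|U|-2)$ by induction on $|U|\geq2$. The case $|U|=2$ is trivial.

Let $|U|\geq3$. The gates proper on $H_U$ form a derivation on $H_U$ from the generators $x_j$, $j\in U$. Every $j\in U$ is isolated on $H_U$, so Lemma~\ref{lem:copy} supplies the copies required by Lemma~\ref{lem:first}. In alternative~(i), $n(U)\geq n(U\setminus\{j\})+3$, and the induction is complete.

Assume alternative~(ii), and put $U_0=U\setminus\{1,2\}$. Then $a\neq b$. Otherwise $w$ and all $x_j$ with $j\in U_0$ would vanish at $\mathbf e_1-\mathbf e_2\in H_U$, whereas $x_1$ does not. Let $W=H_U\cap\ker w$. On this space,
\begin{equation}
\label{eq:twisted}
x_1=\frac{b}{a-b}\sum_{j\in U_0}x_j,
\qquad
x_2=\frac{-a}{a-b}\sum_{j\in U_0}x_j,
\end{equation}
and the coordinates in $U_0$ identify $W$ with $\Q^{U_0}$.

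Remove three distinct steps: the first step, one copy of $x_1$, and one copy of $x_2$. Restrict the others to $W$. By~(ii), none of them had an operand proportional to $x_1$ or $x_2$ on $H_U$, and operands proportional to $w$ now vanish. The remaining steps therefore form a derivation from the generators $x_j$, $j\in U_0$.

Let $i\in V\subseteq U_0$ with $|V|\geq2$, and let $W_V\subseteq W$ correspond to $\Q^V$. By~\eqref{eq:twisted}, $x_1$ and $x_2$ are multiples of $\sum_{j\in V}x_j$ on $W_V$. Thus $i$ is isolated on $W_V$, and Lemma~\ref{lem:copy} gives a copy of $x_i$ there. That gate is also proper on $H_U$. It is not one of the removed steps, whose results on $W_V$ are zero or multiples of $\sum_{j\in V}x_j$. Lemma~\ref{lem:free} now applies to the remaining steps and gives
\[
n(U)\geq3+3(|U_0|-1)=3(|U|-2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
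A gate that is proper on $H$ is not null. Propositions~\ref{prop:null} and~\ref{prop:proper} therefore give $N\geq(2k-1)+3(k-2)=5k-7$.
\end{proof}

\subsection{Worst-Case and Mean-Square Lower Bounds}

It remains to derive losslessness from each accuracy requirement.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Corollary~\ref{cor:single} gives the upper bound. Conversely, suppose a program satisfies~\eqref{eq:weak}. For small $u$, all operations on the input $\mathbf e_j$ are exact. The integer $\ell_o(\mathbf e_j)$ is thus within $1/2+o(1)$ of $1$, so $\ell_o=\sigma$.

Take an integral $X\in H$ with $X_i=0$, and apply Lemma~\ref{lem:test} with $z=X$. The exact sum is $\theta u$ and the output is $\theta u\,m_o$. Since $\theta$ is fixed and $\|p\|_1$ is bounded, \eqref{eq:weak} gives $|m_o-1|\leq1/2+o(1)$. Hence $m_o=1$. The program is lossless, and Theorem~\ref{thm:lossless} applies.
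\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let a compensated sum have $N<5k-4$ gates. We first show that
\begin{equation}
\label{eq:failure}
m_{\hs}(X,i)+m_{\hc}(X,i)\neq1
\quad\text{for some $X\in\Z^k$ and some $i$ with $X_i=0$.}
\end{equation}
Suppose not. Add an input $p_{k+1}$ and the two gates $\fl(\fl(\hs+p_{k+1})+\hc)$. Both have the form $x_1+\cdots+x_{k+1}$, so both are small at every zero-sum point of $\Q^{k+1}$. For $i\leq k$, the new output has $m_o=m_{\hs}+m_{\hc}=1$. For $i=k+1$, all old nodes have $m_v=0$, and again $m_o=1$. The extended program is lossless. Theorem~\ref{thm:lossless} gives $N+2\geq5(k+1)-7$, contrary to $N<5k-4$.

Fix $X$ and $i$ as in~\eqref{eq:failure}, and let $u$ be small enough for Lemma~\ref{lem:test}. On every input $p=z+\theta u\mathbf e_i$ of that lemma,
\[
|\hs+\hc-s|=\theta u\,|m_{\hs}+m_{\hc}-1|\geq\theta u.
\]
Consider those $z\in(Bu\Z)^k$ with $z_j-X_j\in[\delta,2\delta]$ for all $j$. They give at least $(\delta/(Bu))^k$ distinct inputs $p$, all with $|p_j|\geq\delta$. The real vectors that round to one such $p$ fill a box of volume at least $(u\delta)^k$. These boxes are disjoint, lie in a fixed bounded set, and have total volume at least $(\delta^2/B)^k$. If $\rho>0$ bounds the density from below on that set, then
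\[
\E\bigl[(\hs+\hc-s)^2\bigr]\geq\rho\,(\delta^2/B)^k\,\theta^2u^2.
\]
None of $\rho$, $\delta$, $B$, and $\theta$ depends on $u$.
\end{proof}

The same inputs are bounded, so they also rule out a worst-case error of $o(u)\|p\|_1$ for any compensated sum with fewer than $5k-4$ gates.

\section{General Reduction Trees}
\label{sec:trees}

An implementation may prescribe the reduction tree or limit the number of stored partial sums. Both constraints can be met by sweeping along paths.

Let $T$ be a full binary tree with $k$ leaves and height $h$, and let $\hq_v$ be its computed value at node $v$. Partition its internal nodes into $c$ \emph{vertical paths}, each running from a node to one of its ancestors or consisting of a single node. A path with $n$ nodes computes a sequential sum of $n+1$ operands, each a leaf or the top of another path. Apply Steps~2 and~3 to every path. Then form $\hc$ by adding all residuals on any tree, whose height we denote by $h'$.

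\begin{proposition}[Compensating a prescribed tree]
\label{prop:tree}
This compensated sum has $5k+2c-6$ gates, and $\hs$ is the value computed by $T$. If $\max(h+2,h'+1)\,u<1$, then
\[
|\hs+\hc-s|\leq3\gamma_{h+2}\gamma_{h'+1}\|p\|_1.
\]
The smallest possible $c$ is the number of nodes whose two children are leaves. In particular, $6k-6$ gates suffice for every $T$.
\end{proposition}

\begin{proof}
The forward and backward sweeps use $3(k-1)$ gates. There are $k-1+c$ residuals, and adding them takes $k-2+c$ gates. The total is $5k+2c-6$.

Add the identities of Theorem~\ref{thm:split} over all paths. Each path top other than the root is an operand of exactly one other path, so the exact residuals sum to $s-\hs$. Let $D$ be the sum of their magnitudes. Summing~\eqref{eq:D}, and bounding the local error at $v$ by $u|\hq_v|$, gives
\[
(1-2u)D\leq3u\sum_{v\in T}|\hq_v|\leq3u(h+1)(1+u)^h\|p\|_1.
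\]
Thus $D\leq3\gamma_{h+2}\|p\|_1$. Each residual undergoes at most $h'+1$ roundings, which proves the error bound.

A node with two leaf children must be the bottom of its path. Conversely, joining every other internal node to one of its internal children creates no further bottoms. There are at most $k/2$ nodes with two leaf children.
\end{proof}

For the usual tree families, the counts are as follows.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Tree and partition & $c$ & Gates\\
\midrule
Sequential & $1$ & $5k-4$\\
Sequential, cut after every $b$ additions & $\lceil(k-1)/b\rceil$ & $(5+2/b)k+O(1)$\\
Two-stage blocked, block size $b\geq2$ dividing $k$ & $k/b$ & $(5+2/b)k-6$\\
Pairwise, $k$ a power of two & $k/2$ & $6k-6$\\
Any tree, \textsc{TwoSum} at every node & $k-1$ & $7k-8$\\
\bottomrule
\end{tabular}
\end{center}

With the residuals accumulated as they appear, the second row is a one-pass algorithm that stores $O(b)$ numbers. Taking $b=8$ gives $5.25$ additions per term.

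\section{General Matrix--Matrix Multiplication (GEMM)}
\label{sec:gemm}

In an inner product, the products are rounded as well. The algorithm \textsc{Dot2} \cite{ORO} recovers product errors and addition errors separately, at ten operations per term when a fused multiply--add (FMA) is available. Exact splitting lets one FMA account for both kinds of error. We count each addition, multiplication, or FMA as one operation.

\begin{theorem}[Six operations per term]
\label{thm:dot}
Let $a,b\in\F^k$ with $k\geq2$ and $(k+2)u<1$. Apply Steps~1 and~2 to $p_j=\fl(a_jb_j)$. Replace Step~3 by the FMA $d_j=\fl(a_jb_j-y_j)$, and then apply Step~4. This takes $6k-4$ operations and gives
\[
|\hs+\hc-a^\top b|\leq\gamma_k\gamma_{k+2}\,|a|^\top|b|.
\]
\end{theorem}

\begin{proof}
The only extra operations are the $k$ multiplications. Theorem~\ref{thm:split} gives $a^\top b-\hs=\sum_j(a_jb_j-y_j)$ and
\[
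\sum_j|a_jb_j-y_j|\leq\bigl(u+(1+u)\gamma_{k+1}\bigr)|a|^\top|b|\leq\gamma_{k+2}|a|^\top|b|.
\]
Each term again undergoes at most $k$ roundings.
\end{proof}

Applying the theorem to every output entry gives the matrix form.

\begin{corollary}[Doubled-precision GEMM]
Let $A\in\F^{m\times k}$ and $B\in\F^{k\times n}$, with $k\geq2$ and $(k+2)u<1$. In $mn(6k-4)$ operations one obtains $\widehat C,\widehat E\in\F^{m\times n}$ satisfying, entrywise,
\[
|\widehat C+\widehat E-AB|\leq\gamma_k\gamma_{k+2}|A||B|.
\]
\end{corollary}

No scaling of rows or columns is needed. In an IEEE format, both statements hold provided no operation overflows or underflows.

\section{Related Work}
\label{sec:related}

\subsection{Compensated and Accurate Summation}

\textsc{TwoSum} is due to M{\o}ller and Knuth \cite{Moller,Knuth}, and the algorithm of Table~\ref{tab:algorithm} generalizes it. Dekker's three-operation variant \cite{Dekker} needs a condition on its operands; Rump, Ogita, and Oishi \cite{ROO} give a sufficient condition in terms of divisibility. Lemma~\ref{lem:step} belongs to this family of exactness results. What it adds is a hypothesis that reproduces itself at the next node, with no assumption on operand magnitudes.

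Accumulating recovered errors goes back to Pichat and Neumaier \cite{Pichat,Neumaier}. The closest algorithms to ours are \textsc{Sum2} and \textsc{Dot2} \cite{ORO}, whose error bounds have the same leading form. To our knowledge, seven operations per term was the smallest previous count for doubled-precision summation of arbitrary inputs by an addition program. Recent studies of accumulation networks \cite{ZhangAiken} and compensated schemes \cite{GaoBaidoo} also build on two-input transformations.

Some familiar methods use only four additions per term, and they are consistent with Theorem~\ref{thm:main}. Kahan's method \cite{Kahan} retains an error of order $u\|p\|_1$. Neumaier's method compares magnitudes and branches. Extraction methods \cite{ROO,Rump} first obtain a bound on the input magnitudes, using operations outside Definition~\ref{def:program}. FABsum \cite{BHM} is cheaper still, but leaves a first-order error inside its blocks.

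\subsection{Lower Bounds}

Kornerup, Lef\`evre, Louvet, and Muller \cite{KLLM} proved by exhaustive computer search that \textsc{TwoSum} has minimum size among branch-free round-to-nearest addition algorithms. The case $k=2$ of Theorem~\ref{thm:main}(b) recovers this size bound for programs that work in all precisions, without a search and under a weaker accuracy requirement. We know of no earlier exact bound for general $k$.

The induction in Section~\ref{sec:lower} follows the gate-elimination method of circuit complexity \cite{Schnorr}. Inputs with large cancelling entries that mask small ones are also used by FPRev \cite{FPRev}, where they reveal an unknown accumulation order.

\subsection{Probabilistic Roundoff on Trees}

Hallman and Ipsen \cite{HallmanIpsen} bound the errors of tree summation and Kahan summation under mean-independent roundoff. Sao et al.\ \cite{Sao} express the leading second moment through the common-ancestor kernel and optimize it over trees. Both analyze specified algorithms under a model of rounding. Theorem~\ref{thm:main}(b) concerns all compensated sums below a given size under deterministic rounding, and only the inputs are random.

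\section{Summary and Limitations}

A computed sequential sum can be split exactly into shares close to its inputs, at two subtractions per term. This gives a doubled-precision pair in $5k-4$ additions and a single result in $5k-7$. Both counts are optimal among addition programs, and the first remains optimal when accuracy is required only in mean square. The same splitting compensates any reduction tree and gives an inner product with six operations per term.

\subsection{Limitations}

\begin{itemize}
\item The lower bounds exclude constants, comparisons, absolute values, and multiplications. They fix the program and let the precision grow, so they do not cover programs tailored to one format.
\item Theorem~\ref{thm:main}(b) shows that the leading MSE coefficient of a shorter program is positive. That coefficient depends on the program and the input law, and it may be small.
\item The counts for prescribed nonsequential trees and for inner products are upper bounds only.
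\item The splitting $\hs=\sum_jy_j$ is exact, but the residuals $d_j$ may be rounded. The method therefore does not by itself give an error-free transformation that can be iterated to higher precision.
\item We count operations and report no timings. The backward sweep stores partial sums and lengthens the dependency chain, so a speedup would rely on interleaving independent blocks, vector lanes, or matrix entries.
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{Higham}
N.~J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.

\bibitem{Sao}
P.~Sao, N.~Miniskar, P.~Valero-Lara, K.~Teranishi, and S.~Seal, A second-moment theory for floating-point reduction trees, arXiv:2607.18758, 2026.

\bibitem{Knuth}
D.~E. Knuth, \emph{The Art of Computer Programming}, vol.~2, 3rd ed., Addison-Wesley, 1998, Section~4.2.2.

\bibitem{Moller}
O.~M{\o}ller, Quasi double-precision in floating point addition, \emph{BIT} 5 (1965), 37--50.

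\bibitem{ORO}
T.~Ogita, S.~M. Rump, and S.~Oishi, Accurate sum and dot product, \emph{SIAM J. Sci. Comput.} 26 (2005), 1955--1988.

\bibitem{KLLM}
P.~Kornerup, V.~Lef\`evre, N.~Louvet, and J.-M. Muller, On the computation of correctly rounded sums, \emph{IEEE Trans. Comput.} 61 (2012), 289--298.

\bibitem{Dekker}
T.~J. Dekker, A floating-point technique for extending the available precision, \emph{Numer. Math.} 18 (1971), 224--242.

\bibitem{ROO}
S.~M. Rump, T.~Ogita, and S.~Oishi, Accurate floating-point summation part I: Faithful rounding, \emph{SIAM J. Sci. Comput.} 31 (2008), 189--224.

\bibitem{Pichat}
M.~Pichat, Correction d'une somme en arithm\'etique \`a virgule flottante, \emph{Numer. Math.} 19 (1972), 400--406.

\bibitem{Neumaier}
A.~Neumaier, Rundungsfehleranalyse einiger Verfahren zur Summation endlicher Summen, \emph{Z. Angew. Math. Mech.} 54 (1974), 39--51.

\bibitem{ZhangAiken}
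D.~K. Zhang and A.~Aiken, Automatic verification of floating-point accumulation networks, arXiv:2505.18791, 2025.

\bibitem{GaoBaidoo}
L.~Gao and F.~Baidoo, Dekker's floating point number system and compensated summation algorithms, arXiv:2602.19452, 2026.

\bibitem{Kahan}
W.~Kahan, Further remarks on reducing truncation errors, \emph{Comm. ACM} 8 (1965), 40.

\bibitem{Rump}
S.~M. Rump, Ultimately fast accurate summation, \emph{SIAM J. Sci. Comput.} 31 (2009), 3466--3502.

\bibitem{BHM}
P.~Blanchard, N.~J. Higham, and T.~Mary, A class of fast and accurate summation algorithms, \emph{SIAM J. Sci. Comput.} 42 (2020), A1541--A1557.

\bibitem{Schnorr}
C.~P. Schnorr, Zwei lineare untere Schranken f\"ur die Komplexit\"at Boolescher Funktionen, \emph{Computing} 13 (1974), 155--171.

\bibitem{FPRev}
P.~Xie, Y.~Gao, Y.~Wang, and J.~Xue, Revealing floating-point accumulation orders in software/hardware implementations, \emph{USENIX Annual Technical Conference}, 2025.

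\bibitem{HallmanIpsen}
E.~Hallman and I.~C.~F. Ipsen, Precision-aware deterministic and probabilistic error bounds for floating point summation, \emph{Numer. Math.} 155 (2023), 83--119; arXiv:2203.15928.

\end{thebibliography}

\end{document}
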